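# The Bit Cost of Gradient Coding with Coordinate-Wise Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient codes replicate training data so that a server can aggregate gradients from short messages despite stragglers. The trade-off of Ye and Abbe counts real numbers, so it says nothing about accuracy. Kadhe, Koyluoglu and Ramchandran showed that fractional repetition leads to better conditioned decoders. We ask whether any other placement can deliver more accuracy per transmitted bit.

We consider codes that round each coordinate by an arbitrary deterministic rule and recover the same result for every straggler set, either by linear decoding over finite abelian groups or by erasure decoding of local symbols. The placement is arbitrary and the encoders may be nonlinear. Suppose that each of $n$ workers holds $l$ of $k$ datasets and sends $R$ bits per coordinate. We prove that $b$ bits of worst-case accuracy can be achieved with $s$ stragglers if and only if $l/k\ge (s+b/R)/n$, provided that the replication $N=nl/k$ is an integer dividing $n$, that $2^b>N+1$, and that messages have at least $\log_2 n$ bits. Fractional repetition attains this bound. The usual converse argument misses it by $\log_2k$ bits. We also find the optimal expected error under independent stragglers, for integer $R$ and $N\mid n$, when workers learn who has straggled. Both converses follow from a new sumset inequality, which also gives the leading constant in the composition complexity of the Hamming weight.

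## I. Introduction

In synchronous distributed learning, a parameter server repeatedly collects gradients from worker machines. Each iteration is delayed by slow workers, called *stragglers*, and by the transmission of long vectors. Gradient coding [1] addresses the first delay by storing each part of the data on several workers.

Ye and Abbe [2] showed that the same redundancy can address the second. Let each of $n$ workers hold $l$ of $k$ datasets. A linear code can tolerate $s$ stragglers and shorten every message by a factor $m$ if and only if

$$\frac lk\ \ge\ \frac{s+m}{n}. \tag{1}$$

This statement treats a real number as one unit of communication. In finite precision, codes that meet (1) behave very differently from one another. Kadhe, Koyluoglu and Ramchandran [3] proposed the CommFR-GC framework, which combines fractional repetition placement with any linear code, and obtained better condition numbers than [2].

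A condition number is a proxy for the precision that a scheme wastes. The underlying question is how many bits the workers must send for the server to learn the gradient to a given accuracy. In particular, is fractional repetition the best placement, or only a convenient one?

The argument behind (1) does not settle this. It freezes all partial gradients but one, and one partial gradient moves the average by only a $1/k$ fraction of its range. The resulting bound loses $\log_2 k$ bits. It is vacuous for 8-bit gradients and 256 datasets, although low precision is the regime in which gradient compression operates [4]. Nor can the $k$ single-dataset bounds simply be added. Workers with overlapping data can cancel one another's rounding errors, and they can convey a sum without conveying its terms [5].

**Our Contributions:** We prove that the $k$ bounds do add, for every placement and for the class of *admissible* codes defined in Section II. These codes round each coordinate separately and deterministically, return the same result for every straggler set, and use linear or erasure decoding. Let gradient entries lie in $[0,1]$, let every worker send $R$ bits per coordinate, and let dataset $j$ be held by $r_j$ workers. Then the worst-case error $\varepsilon$ in the average gradient satisfies

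$$2\varepsilon\ \ge\ \frac1k\sum_{j=1}^k 2^{-R\max\{r_j-s,\,0\}}$$

(Theorem 1). We draw three conclusions from this bound and its version for discrete entries.

1. CommFR-GC, applied to rounded group averages, has exactly the least error among admissible codes, under divisibility conditions and above a small precision threshold (Theorem 2). The bit-level form of (1) is obtained by putting $m=b/R$, with no additive loss (Corollary 1). Below the threshold it can be optimal to discard part of the data.
2. If workers straggle independently with probability $p$, admissible codes have expected error at least $\frac12(p+(1-p)2^{-R})^{nl/k}$. This includes every scheme that encodes coordinates separately, whatever its decoder. For integer $R$ and replication dividing $n$, fractional repetition attains the bound when workers learn who has straggled (Theorem 4).
3. If the Hamming weight of $k$ bits is determined by Boolean functions that each read $l\ge2$ bits, then more than $(k/l)(\log_2 l-\log_2\log_2 l)$ functions are needed. The leading term is sharp when $l\mid k$ (Corollary 2).

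The construction is a direct adaptation of [3]. The new part is the converse, which rests on a sumset inequality for overlapping partitions (Theorem 3). We do not settle the problem for vector quantization or for mean-square error. Remark 5 lists what remains open.

**Related Work:** The trade-off (1) was extended to arbitrary placements in [6]. Well-conditioned codes for coded computation appear in [7], [8]. Approximate gradient coding [9], [10], [11] studies the error caused by missing or shortened real-valued messages. Schemes that combine replication with compression or quantization are designed and analyzed in [12], [13], and a rate-distortion treatment of model aggregation is given in [14]. We know of no earlier tight converse for worst-case rounding error that ranges over all placements.

Without stragglers, our setting is a simultaneous-message problem with overlapping inputs [15]. The closest lower bound is due to Lecomte, Ramakrishnan and Tan [16]. By an information-theoretic argument, they show that $\Omega((k/l)\log l)$ functions of $l\ll k$ bits are needed to compute the Hamming weight, or the majority, of $k$ bits. Our argument gives the leading constant for the Hamming weight and also covers approximation. It does not treat majority. It builds on two classical ideas: the extreme-point proof of $|A+B|\ge|A|+|B|-1$ for sets of integers [17], and the recursion behind the edge-isoperimetric inequality for the cube [18].

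## II. Problem Setup

### A. Distributed Training

The training data are split into $k$ datasets. In a given iteration, dataset $j$ has a partial gradient $g_j\in\Omega^d$, and the server wants

$$\bar g=\frac1k\sum_{j=1}^k g_j .$$

We take $\Omega=[0,1]$ unless stated otherwise. Any known bounded range reduces to this one by rescaling. We also consider the grid $\Omega_L=\{0,1/L,\dots,1\}$. The *column* of coordinate $c$ is $(g_1(c),\dots,g_k(c))\in\Omega^k$. Logarithms are to base 2.

### B. Gradient Coding in Finite Precision

**Definition 1.** A *code* with $n$ workers, load $l\le k$, rate $R$ and straggler tolerance $s$ consists of the following.

1. A *placement* gives each worker at most $l$ datasets. We write $H_j$ for the set of workers holding dataset $j$, and $r_j=|H_j|$.
2. An *encoder* for each worker $i$ maps its partial gradients to a message in a set $G_i$ with $|G_i|\le 2^{dR}$.
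3. A *rounding rule* for each coordinate $c$ consists of a map $\mu_c$ from $\Omega^k$ to a finite set $Y_c$ of *labels*, and a map $h_c:Y_c\to\mathbb R$.
4. A *decoder* $\mathrm{Dec}_T$, for each set $T$ of $n-s$ workers, recovers the labels of all $d$ columns from the messages of $T$.

The *error* of the code is

$$\varepsilon=\max_c\ \sup_{x\in\Omega^k}\Big|h_c(\mu_c(x))-\frac1k\sum_j x_j\Big| .$$

The code has *$b$ bits of accuracy* if $\varepsilon\le 2^{-b-1}$, which is the error of a uniform $b$-bit quantizer.

The rounding rule is part of the design. A label need not be a function of the true average. It may contain rounded sums over overlapping sets of datasets, residues, carries, or any other information about its column.

**Definition 2.** A code is *admissible* if it has at least one of the following two properties.

- **(L) Linear decoding.** The sets $G_i$ and $Y_c$ are finite abelian groups, and each $\mathrm{Dec}_T:\prod_{i\in T}G_i\to\prod_cY_c$ is a homomorphism. The encoders are arbitrary.
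- **(E) Erasure decoding.** The label of column $c$ is a tuple $(z_{1,c},\dots,z_{n,c})$, where the symbol $z_{i,c}$ is a function of the entries of that column held by worker $i$. The message of worker $i$ is an arbitrary function of $(z_{i,1},\dots,z_{i,d})$. The decoders are arbitrary.

The linear codes of [1], [2], [3], [6], applied over a large enough prime field to fixed-point gradients, have property (L). Property (E) allows arbitrary local quantizers followed by any lossless distributed compression and erasure coding. When $s=0$, every scheme that encodes coordinates separately has property (E), since the transmitted symbols can serve as the label.

Throughout, we write

$$N=\frac{nl}{k},\qquad F(t)=2^{-R\max\{t-s,\,0\}} .$$

The average of the $r_j$ is at most $N$.

**The single-dataset bound:** Fix every partial gradient except $g_j$, and let as many workers of $H_j$ straggle as possible. The server then has at most $F(r_j)^{-d}$ possible outputs. Each output is accurate only for $g_j$ in a cube of side $2\varepsilon k$. Comparing volumes gives

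$$2\varepsilon\ge F(r_j)/k. \tag{2}$$

This is the finite-precision form of the converse in [2]. Our goal is to remove the factor $1/k$.

## III. Fractional Repetition in Finite Precision

### A. CommFR-GC with Rounding

Assume that $a=k/l$ is an integer, and that $dR$ is an integer with $dR\ge\log n$. Choose integers $t_1,\dots,t_a\ge0$ with sum at most $n$, and put $b_u=\lfloor R\max\{t_u-s,0\}\rfloor$.

**1. Placement Scheme:** Split the datasets into $a$ blocks of size $l$. Store block $u$ on a group of $t_u$ workers, with the groups disjoint.

**2. Encoding Scheme (Worker Side):** Every worker of group $u$ averages the partial gradients of its block. It cuts $[0,1]$ into $2^{b_u}$ equal intervals and records, for each coordinate, the interval containing the average. All workers of the group thus hold the same string of $db_u$ bits.

If $t_u>s$, they pad this string to $t_u-s$ elements of $\mathbb F_{2^{dR}}$ and apply a $[t_u,t_u-s]$ Reed–Solomon code. Each worker sends one code symbol. If $t_u\le s$, the string is empty and nothing is sent.

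**3. Decoding Scheme (Server Side):** The server corrects the erasures in each group. It replaces every interval by its midpoint and averages over the $a$ blocks.

This code has both properties (L) and (E). Decoding is exact, so no condition number enters, and

$$2\varepsilon\le\frac1a\sum_{u=1}^a2^{-b_u}. \tag{3}$$

**Example:** Let $n=8$, $l=k/2$, $s=2$ and $R=4$. Two groups of four workers round their averages to 8 bits and use a $[4,2]$ code. The error is at most $2^{-9}$. For $k=4096$, bound (2) leaves open an error of $2^{-21}$. Theorem 2 shows that no admissible code improves on $2^{-9}$.

### B. Trade-Off Characterization

Our main result holds for each placement separately.

**Theorem 1.** *Every admissible code on $\Omega=[0,1]$ satisfies*

$$2\varepsilon\ \ge\ \frac1k\sum_{j=1}^kF(r_j). \tag{4}$$

*Every admissible code on $\Omega=\Omega_L$ satisfies*

$$2\varepsilon\ \ge\ \frac1k\sum_{j=1}^kF(r_j)-\frac{(n-s)R}{2kL}. \tag{5}$$

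*Proof:* See Section IV-B. ∎

To optimize over placements, let $\psi$ be the largest convex function on $[0,n]$ with $\psi(t)\le F(t)$ for $t=0,1,\dots,n$. It is piecewise linear and nonincreasing.

**Theorem 2.** *Let $\Omega=[0,1]$.*

1. *Every admissible code has $\varepsilon\ge\psi(N)/2$.*
2. *Suppose that $l\mid k$, that $R$ is a positive integer, and that $dR\ge\log n$. Then the scheme of Section III-A, with suitable group sizes, has $\varepsilon\le\psi(N)/2+l/(2k)$.*
3. *Suppose in addition that $t=\lfloor N\rfloor$ satisfies $2^{R(t-s)}\ge t+1$. Then the least error of an admissible code is exactly*
$$\frac{\psi(N)}2=2^{-R(t-s)-1}\big(1-(N-t)(1-2^{-R})\big),$$
*and the scheme of Section III-A attains it.*

*Proof:* Part 1 follows from (4), Jensen's inequality and $\sum_jr_j\le kN$.

For part 2, write $N=(1-\theta)t'+\theta t''$ with $0\le\theta\le1$, where $t'\le t''$ are integers in $[0,n]$ such that $\psi(N)=(1-\theta)F(t')+\theta F(t'')$. Use $\lfloor\theta a\rfloor$ groups of size $t''$ and give the other groups size $t'$. This takes at most $aN=n$ workers. By (3), $2\varepsilon\le\psi(N)+1/a$.

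For part 3, let $t\ge0$ be any integer and define

$$c_t=\min\Big\{2^{-R(t-s)},\frac1{t+1}\Big\},\qquad \lambda(u)=c_t\big(1+(t-u)(1-2^{-R})\big).$$

We claim that $\lambda(u)\le F(u)$ for all integers $u\ge0$. If $u<s$, then $\lambda(u)\le c_t(1+t)\le1=F(u)$. For $u\ge s$, note that

$$2^{Rv}\ge1+v(1-2^{-R})\quad\text{for every integer }v,$$

because the left side is convex and the two sides agree at $v=-1$ and $v=0$. Taking $v=t-u$ gives $F(u)\ge c_t2^{R(t-u)}\ge\lambda(u)$. Since $\lambda$ is affine,

$$\psi\ge\lambda. \tag{6}$$

Under the hypothesis of part 3 we have $c_t=F(t)$, so $\lambda$ agrees with $F$ at $t$ and $t+1$. Use $n-at$ groups of size $t+1$ and give the other groups size $t$. Then (3) and (6) give $2\varepsilon\le\lambda(N)\le\psi(N)$. Part 1 shows that both inequalities are equalities. ∎

**Corollary 1.** *Let $\Omega=[0,1]$, let $N$ be an integer dividing $n$, and let $dR\ge\log n$ be a positive integer. Let $b$ be an integer with $2^b>N+1$. An admissible code with $b$ bits of accuracy exists if and only if*

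$$\frac lk\ \ge\ \frac{s+b/R}{n}. \tag{7}$$

*Proof:* Condition (7) says that $b\le R(N-s)$. If it holds, use groups of size $N$ in (3). Conversely, part 1 of Theorem 2 and (6) with $t=N$ give

$$2^{-b}\ge\min\{2^{-R(N-s)},1/(N+1)\}.$$

Since $2^{-b}<1/(N+1)$, this forces $b\le R(N-s)$. ∎

**Remark 1.** Some condition on the precision is necessary, because $F$ is not convex. Take $n=63$, $l=k/9$, $s=6$, $R=1$ and $d\ge6$. Nine groups of seven workers give $\varepsilon=1/4$. Seven groups of nine workers, with two blocks discarded, give $\varepsilon=23/144$. This is optimal among admissible codes: $(1-F(t))/t$ is largest at $t=9$, so $\psi(7)=23/72$.

**Remark 2.** For $s=0$ and integer $R$, bound (4) is attained by every placement in which the sets of datasets held by any two workers are nested or disjoint. Order the workers by increasing load. Each worker can compute the messages of all earlier workers whose data meet its own. These messages confine its local sum to a known interval, and it reports which of $2^R$ equal parts contains the sum. By induction, the total sum is confined to an interval of length $\sum_j2^{-Rr_j}$.

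## IV. Analysis

### A. A Sumset Inequality for Overlapping Partitions

A rounding rule partitions the possible columns into *cells*, one for each label. We must find a cell on which the sum varies widely.

When the workers hold disjoint data and each applies its own quantizer, the cells are product sets and the widths add. With overlaps, the cells need have no such shape. It is also not enough to know that changing one entry can produce only a few labels. The rule $\lfloor x_1+\dots+x_k\rfloor$ on $[0,1]^k$ takes two values on each axis-parallel line, yet the sum varies by at most 1 on every cell.

The right hypothesis is that the labels can be merged into classes that do not depend on $x_j$ at all.

**Theorem 3.** *Let $\mu:\{0,1,\dots,L\}^k\to\mathcal M$ be onto. For each $j$, let $\pi_j:\mathcal M\to\mathcal G_j$ be onto, and suppose that $\pi_j(\mu(x))$ does not depend on $x_j$. For $y\in\mathcal M$, let $w(y)$ be the difference between the largest and smallest values of $x_1+\dots+x_k$ on $\mu^{-1}(y)$. Then*

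$$\sum_{y\in\mathcal M}w(y)\ \ge\ L\sum_{j=1}^k|\mathcal G_j|-\frac12|\mathcal M|\log|\mathcal M| . \tag{8}$$

*Proof:* See the Appendix. ∎

**Remark 3.** Neither constant in (8) can be improved. A constant map $\mu$ gives equality. So does the identity map with $L=1$, where $\pi_j$ deletes entry $j$.

### B. Proof of Theorem 1

We first show that an admissible code supplies the maps $\pi_j$. Let $\mathcal M_c$ be the image of $\mu_c$.

**Lemma 1.** *For an admissible code there are onto maps $\pi_{c,j}:\mathcal M_c\to\mathcal G_{c,j}$ such that $\pi_{c,j}(\mu_c(x))$ does not depend on $x_j$, and*

$$\prod_{c=1}^d\frac{|\mathcal G_{c,j}|}{|\mathcal M_c|}\ge F(r_j)^d\quad\text{for all }j,\qquad\qquad \prod_{c=1}^d|\mathcal M_c|\le2^{(n-s)dR}. \tag{9}$$

*Proof:* The columns can be chosen independently, so every element of $\prod_c\mathcal M_c$ is an output of every decoder. This proves the second inequality.

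Fix $j$, and choose a set $T$ of $n-s$ workers with $|T\cap H_j|=\max\{r_j-s,0\}$. The workers of $T\cap H_j$ together have at most $F(r_j)^{-d}$ message tuples.

Suppose that the code has property (L). Let $U_c$ be the subgroup of $Y_c$ generated by the differences $\mu_c(x)-\mu_c(x')$, where $x$ and $x'$ differ only in entry $j$. Let $V$ be the image under $\mathrm{Dec}_T$ of all tuples that vanish outside $H_j$. Then $V$ is a subgroup of $\prod_cY_c$ of order at most $F(r_j)^{-d}$.

Changing the single number $g_j(c)$ changes only messages from $H_j$, and only the label of column $c$. So $V$ contains every generator of $U_c$, placed in position $c$ with zeros elsewhere. Hence $V\supseteq\prod_cU_c$, and

$$\prod_c|U_c|\le F(r_j)^{-d}.$$

Define $\pi_{c,j}(y)=y+U_c$, and let $\mathcal G_{c,j}$ be its image. The coset of $\mu_c(x)$ does not depend on $x_j$. Each coset contains at most $|U_c|$ labels, which proves the first inequality.

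Suppose instead that the code has property (E). Let $\pi_{c,j}$ delete the symbols of the workers in $H_j$, and let $\mathcal G_{c,j}$ be its image. The remaining symbols do not depend on $x_j$. Taken over all columns, they determine the messages of all workers outside $H_j$. Together with the messages of $T\cap H_j$, they therefore determine all labels. Thus

$$\prod_c|\mathcal M_c|\le F(r_j)^{-d}\prod_c|\mathcal G_{c,j}| . \qquad∎$$

*Proof of Theorem 1:* Let $\Omega=\Omega_L$, and multiply all entries by $L$. Two columns with the same label have the same estimate, so $w(y)\le2\varepsilon kL$ for every label $y$. Apply Theorem 3 to $\mu_c$ and divide by $kL|\mathcal M_c|$:

$$2\varepsilon\ \ge\ \frac1k\sum_{j=1}^k\frac{|\mathcal G_{c,j}|}{|\mathcal M_c|}-\frac{\log|\mathcal M_c|}{2kL}.$$

Now average over $c$. By (9) and the inequality of arithmetic and geometric means, the average of $|\mathcal G_{c,j}|/|\mathcal M_c|$ is at least $F(r_j)$. Also by (9), the average of $\log|\mathcal M_c|$ is at most $(n-s)R$. This proves (5).

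An admissible code on $[0,1]$ restricts to an admissible code on each $\Omega_L$, with no larger error. Letting $L\to\infty$ in (5) proves (4). ∎

The same proof bounds the average over $c$ of the errors in the individual coordinates. Spending bits unevenly across coordinates therefore cannot beat (4), even on average.

### C. Random Stragglers

Let every worker straggle independently with probability $p$, and let $T$ be the set of workers that respond. The placement is fixed in advance. Everything else may depend on $T$, as in protocols where the server announces the workers' progress before they encode [19].

Formally, for each $T$ the workers in $T$ use an admissible code of rate $R$ with $s=0$ and error $\varepsilon_T$. The result may now differ from one straggler set to another. The model includes every scheme that encodes coordinates separately, with or without knowledge of $T$, and with any decoder.

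**Theorem 4.** *In this model, with $\Omega=[0,1]$, every placement of load $l$ satisfies*

$$\mathbb E\,\varepsilon_T\ \ge\ \frac12\big(p+(1-p)2^{-R}\big)^{N}. \tag{10}$$

*If $R$ and $N$ are integers and $N\mid n$, fractional repetition attains equality.*

*Proof:* Put $\beta=p+(1-p)2^{-R}$. Theorem 1, applied to the workers in $T$, gives

$$2\varepsilon_T\ge\frac1k\sum_j2^{-R|H_j\cap T|}.$$

By independence, the $j$-th term of the sum has expectation $\beta^{r_j}$. The function $t\mapsto\beta^t$ is convex and nonincreasing, so (10) follows.

For equality, use groups of size $N$. In each coordinate, the $i$-th responding worker of a group sends the $i$-th block of $R$ binary digits of the group average, with $1$ written as $0.11\ldots$. A group with $t$ responders determines its average to within $2^{-Rt-1}$. Since $t$ is binomial with parameters $N$ and $1-p$, the expected error is at most $\beta^N/2$. ∎

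**Remark 4.** Knowledge of $T$ is unnecessary when the communication saving is large. Let $N\to\infty$ with $N\mid n$ and $NR\to\rho$, where $dR\ge\log n$ is an integer. The right side of (10) tends to $2^{-(1-p)\rho-1}$. For any integer $b<(1-p)\rho$, round each group average to $b$ bits and use a Reed–Solomon code of dimension $\lceil b/R\rceil$. Each group is decodable with probability tending to one, so the expected error is at most $2^{-b-1}+o(1)$.

### D. Low-Precision Gradients

The last term of (5) is at most $NR/(2lL)$. So essentially the same trade-off applies to partial gradients that are already coarsely quantized, even to signs, once the load $l$ is large. The simplest case is the problem studied in [16].

**Corollary 2.** *Suppose that $n$ Boolean functions, each reading at most $l$ of $k$ input bits with $2\le l\le k$, determine the Hamming weight to within $\pm\varepsilon k$. Then $N=nl/k$ satisfies*

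$$2^{-N}\le2\varepsilon+\frac{N}{2l}. \tag{11}$$

*In particular:*

1. *If $\varepsilon=0$, then $n>(k/l)(\log l-\log\log l)$.*
2. *If $(\log l)/l\le\varepsilon\le1/2$, then $n\ge(k/l)(\log(1/\varepsilon)-2)$.*

*When $l\mid k$, it suffices to use $(k/l)\lceil\log(l+1)\rceil$ functions in the first case and $(k/l)\lceil\log(1/(2\varepsilon))\rceil$ in the second.*

*Proof:* The functions form a code with property (E), with $d=R=L=1$ and $s=0$. So (11) follows from (5) and convexity.

If $\varepsilon=0$, then (11) says $N2^N\ge2l$. But $N\le\log l-\log\log l$ would give $N2^N\le l$.

In the second case, suppose that $N<\log(1/\varepsilon)-2$. Then $N<\log l\le\varepsilon l$, so (11) gives $2^{-N}\le\frac52\varepsilon$. This contradicts $2^{-N}>4\varepsilon$.

For the upper bounds, split the bits into blocks of size $l$. Report the binary digits of each block's weight in the first case, and of its rounded average in the second. ∎

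**Remark 5.** The converses above concern admissible codes and worst-case error. They do not cover:

- rounding rules that act on several coordinates jointly;
- mean-square error, whether from stochastic rounding or from random gradients;
- decoders with neither property (L) nor property (E).

Theorem 2 also uses the requirement that the result be the same for every straggler set. If that requirement is dropped, Theorem 1 applies only to each set of responding workers separately, as in Section IV-C. The main open question is whether (4), with $s=0$, holds for arbitrary vector quantizers.

## Appendix: Proof of Theorem 3

We choose one line in direction $j$ inside each class $\gamma\in\mathcal G_j$. Every unit step along such a line will either widen a cell or enter a cell that has only just begun. We then show that there are few steps of the second kind.

Write $\sigma(x)$ for the sum of the entries of a tuple $x$, and $x_{<j}=(x_1,\dots,x_{j-1})$. Order tuples lexicographically, with the first entry most significant. For $y\in\mathcal M$, let $\xi(y)$ be the first point of the cell $\mu^{-1}(y)$.

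**Step 1: Growth of a cell.** For $1\le j\le k$ and $\xi(y)_j\le t\le L$, define

$$u_{j,t}(y)=\max\{\sigma(x):\ \mu(x)=y,\ \ x_{<j}=\xi(y)_{<j},\ \ x_j\le t\}.$$

The point $\xi(y)$ satisfies these constraints. So $u_{j,t}(y)$ is a well-defined integer, and it is nondecreasing in $t$. Say that $y$ *grows at* $(j,t)$ if $t>\xi(y)_j$ and $u_{j,t}(y)>u_{j,t-1}(y)$.

Any point of the cell that begins with $\xi(y)_{<j}$ has $x_j\ge\xi(y)_j$. It follows that

$$u_{j,\xi(y)_j}(y)=u_{j+1,L}(y)\quad(j<k),\qquad u_{k,\xi(y)_k}(y)=\sigma(\xi(y)).$$

Also, $u_{1,L}(y)$ is the maximum of $\sigma$ on the cell. The increments $u_{j,t}(y)-u_{j,t-1}(y)$, summed over all $j$ and all $t>\xi(y)_j$, therefore telescope to

$$u_{1,L}(y)-\sigma(\xi(y))\le w(y).$$

Each growth contributes at least 1 to this sum. Hence $y$ grows at no more than $w(y)$ pairs $(j,t)$.

**Step 2: One line for each class.** Fix $j$ and $\gamma\in\mathcal G_j$, and let

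$$C=\{x:\pi_j(\mu(x))=\gamma\}.$$

This set is a nonempty union of cells, and it is invariant under changes of $x_j$.

Let $v=v(j,\gamma)$ be the lexicographically first prefix $x_{<j}$ that occurs in $C$. Among the points of $C$ with prefix $v$, choose one whose suffix $z=(x_{j+1},\dots,x_k)$ has the largest sum. By invariance, all the points $(v,t,z)$ with $0\le t\le L$ lie in $C$. Put

$$y_t=y_t(j,\gamma)=\mu(v,t,z).$$

The point $\xi(y_t)$ lies in $C$, so its prefix is not earlier than $v$. The point itself is not later than $(v,t,z)$. Therefore

$$\xi(y_t)_{<j}=v,\qquad \xi(y_t)_j\le t. \tag{12}$$

For $1\le t\le L$, call the triple $(j,\gamma,t)$ a *birth* if $\xi(y_t)_j=t$.

If the triple is not a birth, then $y_t$ grows at $(j,t)$. Indeed, $t>\xi(y_t)_j$. By the choice of $z$, every point of $C$ with prefix $v$ and $x_j\le t-1$ has sum at most $\sigma(v)+t-1+\sigma(z)$. The point $(v,t,z)$ belongs to the cell of $y_t$ and has a larger sum.

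Since $\gamma=\pi_j(y_t)$, distinct triples $(j,\gamma,t)$ give distinct triples $(j,y_t,t)$. Let $B$ be the number of births. Counting all triples and using Step 1, we obtain

$$L\sum_{j=1}^k|\mathcal G_j|\ \le\ \sum_{y\in\mathcal M}w(y)+B. \tag{13}$$

**Step 3: Counting births.** For a tuple $v$ of length at most $k$, let $\nu_v$ be the number of labels $y$ such that $\xi(y)$ begins with $v$. Write $vt$ for $v$ followed by $t$. If $v$ has length less than $k$, then $\nu_v=\sum_{t=0}^L\nu_{vt}$.

Fix a tuple $v$ of length $j-1$ and an integer $t$ with $1\le t\le L$. Consider the births $(j,\gamma,t)$ with $v(j,\gamma)=v$.

- The map $\gamma\mapsto y_t(j,\gamma)$ sends them to labels whose first point begins with $vt$.
- By (12), the map $\gamma\mapsto y_0(j,\gamma)$ sends them to labels whose first point begins with $v0$.

Both maps are injective, because $\pi_j$ recovers $\gamma$. So there are at most $\min\{\nu_{vt},\nu_{v0}\}$ such births.

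Next,

$$\sum_{t=1}^L\min\{\nu_{vt},\nu_{v0}\}\ \le\ \nu_v-\max_{0\le t\le L}\nu_{vt}. \tag{14}$$

If the maximum occurs at $t=0$, bound each term by $\nu_{vt}$. If it occurs at some $t^*\ge1$, bound that term by $\nu_{v0}$ and every other term by $\nu_{vt}$.

A probability distribution with largest mass $q$ has entropy at least $2(1-q)$ bits. For $q\le\frac12$, the entropy is at least $\log(1/q)\ge2(1-q)$. For $q\ge\frac12$, it is at least the binary entropy of $q$, which is at least $2(1-q)$ by concavity.

When $\nu_v>0$, apply this fact to the distribution $(\nu_{vt}/\nu_v)_t$. With the convention $0\log0=0$, the right side of (14) is then at most

$$\frac12\Big(\nu_v\log\nu_v-\sum_{t=0}^L\nu_{vt}\log\nu_{vt}\Big).$$

This bound also holds when $\nu_v=0$.

Finally, sum over all tuples $v$ of length $0,1,\dots,k-1$. The sum telescopes. The empty tuple has $\nu_v=|\mathcal M|$. Every tuple of length $k$ has $\nu_v\in\{0,1\}$, because distinct cells have distinct first points. Hence

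$$B\le\tfrac12|\mathcal M|\log|\mathcal M| .$$

Together with (13), this proves (8). ∎
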